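\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cale}{\mathcal{E}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\posnat}{\mathbb{N}^+}
\newcommand{\Pt}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\card}[1]{\lVert#1\rVert}
\newcommand{\score}{\mathrm{score}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\crc}[2]{#1\hbox{-}\mathrm{CRC}_{\leq #2}}
\newcommand{\pcrc}[2]{#1\hbox{-}\hbox{\rm\$}\mathrm{CRC}_{\leq #2}}
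\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\LANGDEF}[3]{%
\begin{center}\small
\begin{tabularx}{0.96\textwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}}\\
\midrule
\textbf{Given:} & #2\\[1mm]
\textbf{Question:} & #3\\
\bottomrule
\end{tabularx}
\end{center}}

\title{The Cost of a Tie: Classifying Recampaigning\\ under All Pure Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A party that cannot move district lines can still choose where its candidates run. The recampaigning problem of Chavrimootoo and Jeansonne asks whether the candidates can be placed so that all of them win and no district that receives one has more than $\ell$ winners. For nontrivial pure scoring rules, they proved \NP-completeness when $\ell=2$; for larger or unbounded $\ell$, they proved it for $t$-approval and $t$-veto. We prove \NP-completeness for every nontrivial pure scoring rule and every $\ell\geq2$, and we show that the unbounded problem is \NP-complete for all these rules with only two districts. This completes the classification of pure scoring rules for every winner bound and every number of districts, with or without prices. For polynomial-time uniform scoring rules that need not be pure, we give a dichotomy for unpriced recampaigning at each finite $\ell$, and we show that the unbounded problem has no such dichotomy if $\Pt\neq\NP$. Finally, under every anonymous, neutral, and Paretian rule that always elects someone, recampaigning is \NP-hard for each $\ell\geq2$, and the unbounded problem is \NP-hard with three districts, or with two if prices are allowed.
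\end{abstract}

\section{Introduction}

Once district lines are drawn, a party has to work with the electorates it has been given. One decision remains in its hands, namely which candidate stands in which district. Chavrimootoo and Jeansonne~\cite{CJ26} recently formalized this decision as \emph{recampaigning}. A party has $n$ candidates and faces $k$ districts, each with its own voters and local candidates. It wants to place all of its candidates so that each one wins. In $\ell$-recampaigning, a district that receives one of them may have at most $\ell$ winners. In unbounded recampaigning there is no such limit, and in the priced versions the placement must also fit a budget.

Recampaigning is related to control by adding candidates~\cite{BTT92}, to the selection of party nominees~\cite{FGL16,CS26}, and to reverse gerrymandering~\cite{LL19}, in which voters move instead of candidates. For problems of this kind, one hopes for a classification that covers a whole family of voting rules. For pure scoring rules, such classifications exist for the possible winner problem~\cite{BD10,BR12} and for control by adding voters~\cite{HHS14}.

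As far as we know, the strongest results on recampaigning are those of~\cite{CJ26}. For scoring rules, the problem is in $\Pt$ if $\ell=1$ or if the rule is trivial, and it is \NP-complete for every nontrivial pure rule if $\ell=2$~\cite[Theorems~4.3, 4.4, and~4.10]{CJ26}. The authors point out that the last proof does not readily extend to larger $\ell$. For $\ell\geq3$ and for the unbounded problem, they prove hardness under $t$-approval and $t$-veto~\cite[Theorem~4.13]{CJ26}. With a constant number of districts, they prove it under $t$-approval~\cite[Theorem~5.4]{CJ26}. These results leave even the Borda rule open at $\ell=3$, and they lead to the following question:

\begin{quote}
Which features of a voting rule make recampaigning hard, and how many districts does it take for the hardness to appear?
\end{quote}

The difficulty is that all of the party's candidates in one district must tie exactly. With two districts, at least half of them must tie in a single election. The size of that election, and hence its scoring vector, depends on the party's choice. We handle this with one system of votes whose relevant ties are the same under all nonconstant scoring vectors.

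\textbf{Contributions:} Our main result, Theorem~\ref{t:main}, classifies recampaigning for all pure scoring rules, all winner bounds, and all numbers of districts, with or without prices. Under each nontrivial pure rule the problem is \NP-complete for every $\ell\geq2$, and the unbounded problem is \NP-complete with two districts. We then go beyond pure rules in two directions. First, for any polynomial-time uniform scoring rule and finite $\ell\geq2$, the unpriced problem is \NP-complete if some scoring vector of length at least $\ell$ is nonconstant, and is in $\Pt$ otherwise. The unbounded problem, in contrast, can be \NP-intermediate if $\Pt\neq\NP$. Second, under every anonymous, neutral, and Paretian rule that always elects someone, recampaigning is \NP-hard for each $\ell\geq2$ with two voters per district. Under the same rules, the unbounded problem is \NP-hard with three districts, or with two districts and prices. Neither number of districts can be lowered for the class as a whole unless $\Pt=\NP$. Our reductions also show that, under the Exponential Time Hypothesis, a standard dynamic program is optimal in these hard cases up to the constant in its exponent.

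\textbf{Organization:} Section~\ref{s:prelims} fixes notation and recalls the models. Section~\ref{s:tools} develops the constructions behind our reductions. Section~\ref{s:worst} treats instances with many districts, and Section~\ref{s:param} treats instances with few districts and completes the classification. We close with open problems.

\section{Preliminaries}\label{s:prelims}

We write $[n]=\{1,\ldots,n\}$ and $[n]_0=\{0,\ldots,n\}$, and $\Z_q$ denotes the integers modulo~$q$. The cardinality of a set $A$ is $\card A$, and the length of an input $I$ is $|I|$. Reductions are polynomial-time many-one reductions. We use the Exponential Time Hypothesis (ETH) only through the following consequence~\cite{IPZ01}: 3-SAT with $\nu$ variables and $\mu$ clauses cannot be solved in time $2^{o(\nu+\mu)}$.

\subsection{Elections and Voting Rules}

An election $(C,V)$ consists of a finite set $C$ of candidates and a finite list $V$ of linear orders over~$C$. Votes are listed one by one in the input, and votes over a larger set are understood to be restricted to~$C$. A voting rule $\cale$ selects a winner set $\cale(C,V)\subseteq C$. Inside a vote, a set stands for its members in lexicographic order.

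A \emph{scoring rule} has, for each $m\geq1$, a nonincreasing integer vector $\alpha^m=(\alpha^m_1,\ldots,\alpha^m_m)$. All our scoring rules are polynomial-time uniform, that is, $\alpha^m$ is computable in time polynomial in~$m$. In an election with $m$ candidates, position $p$ of a vote earns $\alpha^m_p$ points, and the candidates with the highest total win. The vector $\alpha^m$ is \emph{nonconstant} if $\alpha^m_1>\alpha^m_m$. A rule is \emph{trivial} if all its vectors are constant, and it is \emph{eventually nonconstant} if only finitely many are constant. It is \emph{pure}~\cite{BD10} if each $\alpha^{m+1}$ arises from $\alpha^m$ by inserting one entry. Insertion keeps a vector nonconstant, so every nontrivial pure rule is eventually nonconstant.

A candidate $a$ \emph{dominates} $a'$ if there is at least one vote and every vote ranks $a$ above~$a'$.

\begin{definition}\label{d:sp}
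A voting rule is \emph{symmetric Paretian} if it has the following four properties.
\begin{enumerate}
\item Nonemptiness: every election with at least one candidate has a winner.
\item Anonymity: reordering the votes does not change the winner set.
\item Neutrality: applying a permutation of $C$ to all votes applies it to the winner set.
\item Pareto: no dominated candidate wins.
\end{enumerate}
\end{definition}

Examples are plurality, Borda, Copeland, maximin, and Kemeny, with ties left unbroken. Another is the \emph{Pareto rule}, which elects all undominated candidates. Scoring rules such as 2-approval and veto are not in the class.

\subsection{The Models}

Let $A$ be a set of $n$ additional candidates. A \emph{district} is a pair $D=(C,V)$, where $C$ is a set of \emph{local} candidates disjoint from $A$ and the votes in $V$ are over $C\cup A$. Fix a rule $\cale$ and $\ell\in\posnat\cup\{\infty\}$. A set $X\subseteq A$ is \emph{admissible} for $D$ if $X=\emptyset$, or if
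\[
X\subseteq\cale(C\cup X,V)\quad\text{and}\quad\card{\cale(C\cup X,V)}\leq\ell .
\]
In these terms, the problems of~\cite{CJ26} are as follows.

\LANGDEF{$\cale$ Constructive $\ell$-Recampaigning ($\crc{\cale}{\ell}$)}
{A set $A$ of $n$ additional candidates and $k\geq1$ districts $D_i=(C_i,V_i)$.}
{Can $A$ be partitioned into possibly empty sets $X_1,\ldots,X_k$ such that each $X_i$ is admissible for $D_i$?}

We call such a partition a \emph{successful assignment}. The case $\ell=\infty$ is unbounded recampaigning, written $\cale\hbox{-}\mathrm{CRC}_{\mathbb N}$ in~\cite{CJ26}. The priced problem $\pcrc{\cale}{\ell}$ also has prices $\pi:[k]\times A\to\posnat$ and a budget, which the cost $\sum_i\sum_{a\in X_i}\pi(i,a)$ may not exceed.

Unit prices and budget $n$ reduce each unpriced problem to its priced version without changing the districts. All the problems are in $\NP$ when $\cale$ is polynomial-time computable. We use both facts without further mention. The easy cases found in~\cite{CJ26} share the following form.

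\begin{observation}\label{o:flow}
Suppose that, for each district, one can compute in polynomial time a set $S\subseteq A$ and a number $\kappa$ such that the admissible sets are exactly the subsets of $S$ of size at most~$\kappa$. Then $\pcrc{\cale}{\ell}$ is a minimum-cost bipartite flow problem, and so it is in~$\Pt$.
\end{observation}

This applies to polynomial-time computable rules when $\ell=1$, with $\kappa=1$. It also applies to trivial scoring rules, with $S=A$ and $\kappa=\min(n,\max(0,\ell-\card C))$.

\section{Constructions and Their Properties}\label{s:tools}

We first describe the problem from which all our reductions start. We then give two ways of building districts, one for scoring rules and one for symmetric Paretian rules.

\subsection{Formulas and Menus}

A \emph{clause} $\cl{a,b,c}$ consists of three distinct variables. A truth assignment is \emph{exact} if it makes exactly one variable of each clause true.

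\LANGDEF{Cubic Monotone 1-in-3 SAT}
{A list $\varphi$ of $N$ clauses, possibly with repetitions, over $N$ variables, such that each variable lies in exactly three clauses of the list.}
{Does $\varphi$ have an exact assignment?}

An \emph{occurrence} is a pair $e=(x,K)$ of a variable and a clause that contains it; repeated clauses count as different. We write $O(x)$ and $O(K)$ for the occurrences that involve $x$ and $K$, respectively. We fix a cyclic order on each $O(x)$ and let $e^+$ be the successor of~$e$. An occurrence has the truth value of its variable.

The problem is \NP-complete~\cite{MR01}. Our ETH bounds need a reduction of linear size, so we include one. It is assembled from standard gadgets in the style of~\cite{Sch78,MR01}, and we claim no novelty for it.

\begin{lemma}\label{l:sat}
3-SAT with $\nu$ variables and $\mu$ clauses reduces to Cubic Monotone 1-in-3 SAT with $N=O(\nu+\mu)$.
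\end{lemma}
\begin{proof}
We first build a list $\psi$ without regard to the number of occurrences. Take new variables $z,p,q,r$ and the clauses $\cl{z,p,q}$, $\cl{z,p,r}$, and $\cl{p,q,r}$. Their only exact assignment makes $p$ true and the others false. Treat each literal as a variable, and add $\cl{x,\bar x,z}$ for each original variable~$x$. For each disjunction $\lambda_1\vee\lambda_2\vee\lambda_3$, add $\cl{\bar\lambda_1,a,b}$, $\cl{\lambda_2,b,c}$, and $\cl{\bar\lambda_3,c,d}$, where $a,b,c,d$ are new. These three clauses can be satisfied exactly if and only if some $\lambda_i$ is true. So $\psi$ has an exact assignment if and only if the input is satisfiable.

The list $\varphi$ has variables $y_e,p_e,q_e$ for each occurrence $e$ of~$\psi$. It has the clauses $\cl{y_e,p_e,q_e}$ and $\cl{y_{e^+},p_e,q_e}$ for each~$e$. For each clause of $\psi$, with occurrences $e,e',e''$, it also has $\cl{y_e,y_{e'},y_{e''}}$, $\cl{p_e,p_{e'},p_{e''}}$, and $\cl{q_e,q_{e'},q_{e''}}$. Every variable now occurs three times. An exact assignment of $\varphi$ has $y_e=y_{e^+}$ for all $e$, so it yields one of~$\psi$. Conversely, given an exact assignment of $\psi$, give $y_e$ the value of~$e$. Each clause of $\psi$ has two false occurrences $e,e'$, for which we make $p_e$ and $q_{e'}$ true. All remaining variables are false. This assignment is exact for~$\varphi$.
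\end{proof}

Two of our reductions pass through a pairing problem. Its gadget is the usual truth-setting ring for 3-Dimensional Matching~\cite{GJ79}.

\begin{construction}\label{c:menus}
Given an instance $\varphi$, let $U$ contain elements $r_e,t_e,f_e$ for each occurrence $e$ and $g_K^1,g_K^2,g_K^3$ for each clause~$K$. Define the following sets of pairs, called \emph{menus}:
\begin{itemize}
\item $M_e=\{\{r_e,f_e\},\{r_{e^+},t_e\}\}$ for each occurrence $e$,
\item $M_K^1=\{\{g_K^1,t_e\}\mid e\in O(K)\}$ for each clause $K$, and
\item $M_K^j=\{\{g_K^j,f_e\}\mid e\in O(K)\}$ for each clause $K$ and $j\in\{2,3\}$.
\end{itemize}
There are $6N$ menus and $\card U=12N$. The union $U_M$ of the pairs of any menu $M$ has four elements.
\end{construction}

\begin{lemma}\label{l:menus}
The instance $\varphi$ has an exact assignment if and only if one can choose a pair from each menu so that the chosen pairs partition~$U$.
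\end{lemma}
\begin{proof}
$\implies$: Choose $\{r_e,f_e\}$ from $M_e$ if $e$ is true, and choose $\{r_{e^+},t_e\}$ otherwise. This covers each $r_e$ once. For each clause $K$, it leaves one element $t_e$ and two elements $f_e$ with $e\in O(K)$. Pair these with $g_K^1$, $g_K^2$, and $g_K^3$.

$\impliedby$: The element $r_{e^+}$ lies only in the second pair of $M_e$ and the first pair of $M_{e^+}$. Hence the three menus of a variable either all use their first pair or all use their second. Make the variable true in the former case. Then $e\in O(K)$ is true exactly when $t_e$ is covered by the pair chosen from $M_K^1$, and this holds for exactly one $e\in O(K)$.
\end{proof}

\subsection{Graph Districts}

Let $H$ be a directed multigraph without loops and let $Y$ be a set of its vertices. The \emph{excess} $\ex_Y(a)$ of $a\in Y$ is the outdegree of $a$ minus its indegree, both taken in the subgraph induced by~$Y$. The excesses sum to zero. We call $Y$ \emph{balanced} if they are all zero.

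The next construction turns balance into a tie. Encoding arcs by exchanges of adjacent candidates goes back to McGarvey~\cite{McG53}, and profiles on which all positional rules agree are central to Saari's work~\cite{Saa99,Saa00}. We need such agreement with polynomially many votes, whichever candidates run. So we use all orders only inside small blocks. The local candidates then shift each block through all positions, so that it meets a drop in the scoring vector wherever that drop may be.

\begin{construction}[Graph district]\label{c:graph}
We are given pairwise disjoint \emph{blocks} $B_i\subseteq A$ for $i\in\Z_q$, each of size $b\geq2$. Each block carries a loopless directed multigraph with exactly $\tau\geq1$ arcs. We are also given an integer $d\geq0$, and we require that $q=1$ or $d\geq b$. Let $B=\bigcup_iB_i$ and $L=\tau\cdot b!$.

Each block has $L$ \emph{inner orders} $P_i(1),\ldots,P_i(L)$, one for each arc $(a,a')$ and each linear order of~$B_i$. If that linear order has $a'$ immediately above $a$, we exchange the two. Otherwise we leave it as it is.

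Let $C$ be a set of $d$ local candidates. A \emph{frame} is a triple $F=(r,\gamma,j)$, where $r\in\Z_q$, $\gamma=(\gamma_1,\ldots,\gamma_d)$ is an ordering of $C$, and $j\in[d]_0$. Its weight $w_F$ is $W=qbd^2+1$ if $j=0$, and is $1$ otherwise. For each frame $F$ and each $h\in[L]$, the list $V$ contains $w_F$ copies of the vote
\[
\gamma_1>\cdots>\gamma_j>P_r(h)>P_{r+1}(h)>\cdots>P_{r+q-1}(h)>\gamma_{j+1}>\cdots>\gamma_d>A-B .
\]
The resulting district $(C,V)$ has $q\cdot d!\cdot(W+d)\cdot L$ votes. For fixed $b$, $\tau$, and $d$, this is $O(q^2)$.
\end{construction}

\begin{example}
Take the block $\{a,a',c\}$ with the single arc $(a,a')$. Its inner orders are $a>a'>c$ twice, $c>a>a'$ twice, $a>c>a'$, and $a'>c>a$. Under a vector $(\beta_1,\beta_2,\beta_3)$, candidate $c$ earns $2(\beta_1+\beta_2+\beta_3)$. Candidate $a$ earns $\beta_1-\beta_3$ more than that, and $a'$ earns $\beta_1-\beta_3$ less. If $a$ or $a'$ is removed, the other two candidates tie.
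\end{example}

\begin{lemma}\label{l:inner}
Let $Y\subseteq B_i$ have size $s\geq2$. Restrict the inner orders of $B_i$ to $Y$, and let position $p$ earn $\beta_p$ points. Then each $a\in Y$ earns a total of
\[
\frac Ls\sum_{p=1}^s\beta_p+\frac{(b-1)!}{s-1}\,(\beta_1-\beta_s)\,\ex_Y(a).
\]
\end{lemma}
\begin{proof}
Before the exchanges, each member of $Y$ takes each position $L/s$ times. This gives the first term. Now consider the exchanges made for one arc $(a,a')$. If $a$ or $a'$ is outside $Y$, they do not change the restricted orders, so assume that both are in~$Y$.

The affected orders correspond to the $(b-1)!$ orders in which $a'$ and $a$ are merged into one symbol. After restriction there are $s-1$ symbols, and the merged one takes each place $p\in[s-1]$ exactly $(b-1)!/(s-1)$ times. At place $p$, the exchange transfers $\beta_p-\beta_{p+1}$ points from $a'$ to $a$ and affects nobody else. The sum over $p$ telescopes, so the arc transfers $(\beta_1-\beta_s)(b-1)!/(s-1)$ points in all. Summing over the arcs gives the second term.
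\end{proof}

\begin{lemma}\label{l:graph}
Let $(C,V)$ be a graph district, let $X\subseteq A$ be nonempty, and let $m=\card X+d$. Let $\calr$ be a scoring rule whose vector $\alpha=\alpha^m$ is nonconstant.
\begin{enumerate}
\item If $X\subseteq\calr(C\cup X,V)$, then $X\subseteq B$ and every $X\cap B_i$ is balanced.
\item If $X\subseteq B$ and the sets $X\cap B_i$ are balanced and all have the same size, then $\calr(C\cup X,V)=X$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $X\not\subseteq B$, the lexicographically last member of $X-B$ is last in every vote. Since $\alpha_1>\alpha_m$, it scores less than a candidate who is first in some vote. We may therefore assume in both parts that $X\subseteq B$.

Fix a block $B_i$ such that $Y=X\cap B_i$ has size $s\geq1$. In the votes of a frame $F$, the members of $Y$ occupy consecutive positions $\omega_F+1,\ldots,\omega_F+s$, where the \emph{offset} $\omega_F$ does not depend on~$h$. Put
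\[
S_i=\frac Ls\sum_Fw_F\sum_{p=1}^s\alpha_{\omega_F+p}
\qquad\text{and}\qquad
\Delta_i=\sum_Fw_F\,(\alpha_{\omega_F+1}-\alpha_{\omega_F+s}).
\]
If $s=1$, the member of $Y$ has score~$S_i$. If $s\geq2$, we apply Lemma~\ref{l:inner} to each frame with $\beta_p=\alpha_{\omega_F+p}$ and obtain
\begin{equation}\label{e:score}
\score(a)=S_i+\frac{(b-1)!}{s-1}\,\Delta_i\,\ex_Y(a)\qquad\text{for all }a\in Y.
\end{equation}

\noindent\textbf{Proof of (1).}
Sets of size at most one are balanced, so let $s\geq2$. We claim that $\Delta_i>0$. For $u\in[q-1]_0$, let $\sigma_u$ be the number of members of $X$ in the $u$ blocks $B_{i-u},\ldots,B_{i-1}$. The frame $(i-u,\gamma,j)$ has offset $\sigma_u+j$. The numbers $\sigma_u$ rise from $0$ to $\card X-s$ in steps of at most $b$, and $j$ ranges over $[d]_0$. Since $q=1$ or $d\geq b$, every integer from $0$ to $\card X-s+d=m-s$ is an offset.

Choose $g\in[m-1]$ with $\alpha_g>\alpha_{g+1}$, and take a frame with $\omega_F=\min(g-1,m-s)$. Then $\omega_F+1\leq g$ and $g+1\leq\omega_F+s$, so this frame contributes a positive term to~$\Delta_i$. No term is negative, and the claim follows.

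All members of $Y$ win, so they have the same score. By~\eqref{e:score} they have the same excess. The excesses sum to zero, and hence $Y$ is balanced.

\medskip
\noindent\textbf{Proof of (2).}
Let $s\geq1$ be the common size. By balance, each member of $X\cap B_i$ has score~$S_i$. The offset of block $i$ in the frame $(i-u,\gamma,j)$ is $us+j$, so $S_i$ does not depend on~$i$. Thus all members of $X$ have the same score, which settles the case $d=0$.

Let $d\geq1$. All orderings $\gamma$ are used equally often, so the local candidates also have a common score. Put $\delta=\alpha_1-\alpha_m>0$ and consider
\[
\Sigma=\sum_{a\in X}\sum_{c\in C}\bigl(\score(a)-\score(c)\bigr).
\]
A vote with $j=0$ ranks all of $X$ above all of $C$, so it contributes at least $\delta$ to~$\Sigma$. Any other vote contributes at least $-\card X\,d\delta\geq-qbd\delta$. For each choice of $r$, $\gamma$, and $h$, there are $W$ votes of the first kind and $d$ of the second, and together they contribute at least $(W-qbd^2)\delta=\delta$. So $\Sigma>0$, and the common score in $X$ exceeds the common score in~$C$.
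\end{proof}

\subsection{Cyclic Districts}

For a general rule there are no scores to compute. Instead we force ties by cyclic symmetry, as in the classical proof that anonymity and neutrality conflict with resoluteness (see~\cite{Mou83}).

\begin{construction}[Cyclic district]\label{c:cyclic}
We are given pairwise disjoint blocks $B_i\subseteq A$ for $i\in\Z_q$, with union $B$, and an integer $s\geq1$. Each block comes with linear orders $P_i(h)$ for $h\in\Z_s$. The district has one local candidate $z$ and, for each $(r,h)\in\Z_q\times\Z_s$, the vote
\[
P_r(h)>P_{r+1}(h)>\cdots>P_{r+q-1}(h)>z>A-B .
\]
Two members of a block \emph{conflict} if its $s$ orders all rank them the same way. A set $Y\subseteq B_i$ of size $s$ is \emph{cyclic} if it can be written as $\{y_j\mid j\in\Z_s\}$ so that each $P_i(h)$ restricts to $y_h>y_{h+1}>\cdots>y_{h+s-1}$.
\end{construction}

\begin{lemma}\label{l:cyclic}
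Let $\cale$ be symmetric Paretian, let $(\{z\},V)$ be a cyclic district, and let $X\subseteq A$.
\begin{enumerate}
\item If $X\subseteq\cale(\{z\}\cup X,V)$, then $X\subseteq B$ and no two members of $X$ conflict.
\item If $X\subseteq B$ and every $X\cap B_i$ is cyclic, then $\cale(\{z\}\cup X,V)=X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every member of $A-B$ is dominated by $z$, and one of any two conflicting candidates dominates the other. This proves~(1).

For (2), write $X\cap B_i=\{y_{i,j}\mid j\in\Z_s\}$ as in the definition of a cyclic set. The vote $(r,h)$ lists the candidates $y_{r+i,h+j}$ in lexicographic order of $(i,j)\in[q-1]_0\times[s-1]_0$, followed by~$z$. Each translation $y_{i,j}\mapsto y_{i+r',j+h'}$, with $z$ fixed, maps the vote $(r,h)$ to the vote $(r+r',h+h')$. By anonymity and neutrality, the winner set is invariant under all translations. It is nonempty, and it excludes the dominated candidate~$z$. The translations act transitively on $X$, so the winner set is~$X$.
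\end{proof}

\section{Worst-Case Complexity}\label{s:worst}

In this section the number of districts grows with the input. Both reductions use a counting idea from the treatment of $\ell=2$ in~\cite{CJ26}: there are exactly enough additional candidates to fill every district, so each district has to select a pair.

\subsection{\texorpdfstring{\boldmath$\ell$}{l}-Recampaigning under Scoring Rules}

We classify unpriced $\ell$-recampaigning without assuming purity. A single nonconstant vector causes hardness, provided that it is long enough.

\begin{theorem}\label{t:bounded}
Let $\calr$ be a scoring rule and let $\ell\geq2$ be an integer.
\begin{enumerate}
\item If $\alpha^m$ is nonconstant for some $m\geq\ell$, then $\crc{\calr}{\ell}$ and $\pcrc{\calr}{\ell}$ are \NP-complete. This holds even if the numbers of votes and local candidates per district are bounded by a constant that depends only on $m$ and~$\ell$.
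\item Otherwise, $\crc{\calr}{\ell}$ is in $\Pt$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of (1).}
Given an instance $\varphi$ of Cubic Monotone 1-in-3 SAT, apply Construction~\ref{c:menus}. For each menu $M$, take a set $Z_M$ of $\ell-2$ new candidates. Let $A$ be the union of $U$ and all the sets~$Z_M$.

For each menu $M$, build a graph district $D_M$ with $d=m-\ell$ and the single block $U_M\cup Z_M$. Its graph has one arc, in either direction, between any two members of $U_M$ that do not form a pair of~$M$. Thus it has three or four arcs, and the members of $Z_M$ are isolated. Each district has constantly many votes. There are $k=6N$ districts and $n=12N+6N(\ell-2)=k\ell$ additional candidates.

For a two-element set $Y\subseteq U_M$, the set $Y\cup Z_M$ is balanced if and only if $Y\in M$. We show that $\varphi$ has an exact assignment if and only if there is a successful assignment.

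$\implies$: Choose pairs as in Lemma~\ref{l:menus}, and give $D_M$ its chosen pair together with~$Z_M$. Each resulting election has $m$ candidates. By Lemma~\ref{l:graph}(2), its winners are exactly the $\ell$ additional candidates placed there.

$\impliedby$: No district can receive more than $\ell$ candidates. As $n=k\ell$, each receives exactly $\ell$, so each election has $m$ candidates and Lemma~\ref{l:graph}(1) applies. The members of $Z_M$ lie in no block of any other district, so they go to~$D_M$. The other two candidates in $D_M$ lie in $U_M$, and by balance they form a pair of~$M$. These pairs partition $U$, and Lemma~\ref{l:menus} gives an exact assignment.

\medskip
\noindent\textbf{Proof of (2).}
Let $\kappa_i=\ell-\card{C_i}$ be the \emph{capacity} of~$D_i$. If $X$ is nonempty and $\card X\geq\kappa_i$, then $C_i\cup X$ has at least $\ell$ members, and they all win. Such an $X$ is therefore admissible if and only if $\card X=\kappa_i$. So we may discard the districts with $\kappa_i\leq0$. Each remaining district admits the empty set, every set of size $\kappa_i$, and no larger set. Call $D_i$ \emph{partial} in an assignment if $0<\card{X_i}<\kappa_i$.

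Consider a successful assignment with as few partial districts as possible. Suppose that $\kappa$ partial districts all have capacity $\kappa$ and all receive the same number $s$ of candidates. We could use their $\kappa s$ candidates to fill $s$ of these districts and leave the others empty. The result would be successful and have fewer partial districts. Hence each pair $(\kappa,s)\in[\ell]^2$ accounts for fewer than $\ell$ partial districts. In total there are fewer than $\ell^3$ partial districts, and they hold fewer than $\ell^4$ candidates.

The algorithm tries each way of placing fewer than $\ell^4$ candidates in districts and keeps those in which all the resulting sets are admissible. For each, it tests whether the number of unplaced candidates is the sum of the capacities of some set of unused districts. This is a subset-sum instance with target at most $n$, so it takes polynomial time. Every positive test yields a successful assignment. By the previous paragraph, some test is positive on every Yes-instance.
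\end{proof}

\subsection{Symmetric Paretian Rules}

The next result makes no assumption about the complexity of the rule itself.

\begin{theorem}\label{t:axiomatic}
Let $\cale$ be symmetric Paretian and let $2\leq\ell\leq\infty$. Then $\crc{\cale}{\ell}$ and $\pcrc{\cale}{\ell}$ are \NP-hard, even if every district has two votes and one local candidate.
\end{theorem}
\begin{proof}
Given $\varphi$, apply Construction~\ref{c:menus} and let $A=U$. For each menu $M$, build a cyclic district with $s=2$ and the single block~$U_M$. Its two orders depend on the shape of~$M$.
\begin{itemize}
\item If $M=\{\{a,b\},\{c,d\}\}$, use $a>b>c>d$ and $b>a>d>c$.
\item If $M=\{\{a,b\},\{a,c\},\{a,d\}\}$, use $a>b>c>d$ and $b>c>d>a$.
\end{itemize}
In both cases the pairs of $M$ are cyclic, and every other pair in $U_M$ conflicts. In particular, any three members of $U_M$ include a conflicting pair.

$\implies$: If $\varphi$ has an exact assignment, give each district the pair chosen in Lemma~\ref{l:menus}. By Lemma~\ref{l:cyclic}(2), that pair is the winner set.

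$\impliedby$: In a successful assignment, Lemma~\ref{l:cyclic}(1) allows at most two candidates per district. Since $n=12N=2k$, each district receives exactly two, and they form a pair of its menu. Lemma~\ref{l:menus} gives an exact assignment.
\end{proof}

None of the properties in Definition~\ref{d:sp} can be omitted unless $\Pt=\NP$. The Condorcet rule lacks only nonemptiness. Electing the first voter's favorite, or everyone if there are no votes, lacks only anonymity. Electing the lexicographically first undominated candidate lacks only neutrality. A trivial scoring rule lacks only the Pareto property. Observation~\ref{o:flow} applies to all four rules.

\section{Parametrizing by Number of Districts}\label{s:param}

Under a polynomial-time computable rule, bounded recampaigning is fixed-parameter tractable in~$k$. The analysis in~\cite[Theorem~5.3]{CJ26} gives time $2^{O(k^2\ell)}|I|^{O(1)}$, and that paper asks whether its $k^n$ bound for the parameter $n$ can be improved. The usual dynamic program over subsets (see, e.g.,~\cite{Law76}) improves both bounds.

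\begin{proposition}\label{p:dp}
Let $\cale$ be polynomial-time computable. For each $\ell\leq\infty$, the problem $\pcrc{\cale}{\ell}$ is solvable in time $3^n|I|^{O(1)}$. For each fixed finite $\ell$, it is solvable in time $2^{k\ell}|I|^{O(1)}$.
\end{proposition}
\begin{proof}
For $Y\subseteq A$, let $c_i(Y)$ be the least cost of partitioning $Y$ into sets admissible for $D_1,\ldots,D_i$. Then $c_0(\emptyset)=0$, $c_0(Y)=\infty$ for $Y\neq\emptyset$, and
\[
c_i(Y)=\min\Bigl\{c_{i-1}(Y-X)+\sum_{a\in X}\pi(i,a)\Bigm|X\subseteq Y\text{ is admissible for }D_i\Bigr\}.
\]
We compare $c_k(A)$ with the budget. There are $3^n$ pairs $X\subseteq Y$. If $\ell$ is finite, we reject when $n>k\ell$, and otherwise we need only the at most $2^n(n+1)^\ell$ pairs with $\card X\leq\ell$.
\end{proof}

Thus, for these rules, only the unbounded problem can be hard for a fixed number of districts. We now prove that it is hard for every nontrivial pure scoring rule. As in the proof for $t$-approval in~\cite[Theorem~5.4]{CJ26}, two districts represent the truth values of a 1-in-3 formula. In our reduction, one district checks the clauses and the other checks that the occurrences of each variable agree. Each occurrence candidate also has a partner that is incident with no arc. Sending the partner to the opposite district keeps the block sizes equal, as Lemma~\ref{l:graph}(2) requires.

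\begin{theorem}\label{t:two}
Let $\calr$ be an eventually nonconstant scoring rule and let $k\geq2$ be fixed. Then $\crc{\calr}{\infty}$ and $\pcrc{\calr}{\infty}$ are \NP-complete on instances with exactly $k$ districts.
\end{theorem}
\begin{proof}
Fix $d\geq8$ such that $\alpha^m$ is nonconstant for all $m>d$. Every district will have $d$ local candidates, so every election with an additional candidate uses a nonconstant vector.

Given $\varphi$, let $A$ contain candidates $u_K,v_K$ for each clause $K$, a candidate $w_x$ for each variable $x$, and candidates $y_e,y'_e$ for each occurrence~$e$. Thus $n=9N$.

The district $D_1$ is a graph district with one block for each clause $K$, namely
\[
B_K=\{u_K,v_K\}\cup\{y_e,y'_e\mid e\in O(K)\}.
\]
Its seven arcs are $(v_K,u_K)$ and, for each $e\in O(K)$, the arcs $(u_K,y_e)$ and $(y_e,v_K)$.

The district $D_2$ is a graph district with one block for each variable $x$, namely
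\[
B_x=\{w_x\}\cup\{y_e,y'_e\mid e\in O(x)\}.
\]
If $O(x)=\{e_1,e_2,e_3\}$, its six arcs are $(w_x,y_{e_1})$, $(w_x,y_{e_2})$, $(y_{e_1},y_{e_3})$, $(y_{e_2},y_{e_3})$, and two copies of $(y_{e_3},w_x)$.

The blocks have sizes $8$ and $7$, so Construction~\ref{c:graph} applies and produces $O(N^2)$ votes in polynomial time. Each further district has a single vote, which ranks its local candidates above~$A$. The last-ranked candidate loses there, so only the empty set is admissible.

$\implies$: Suppose that $\varphi$ has an exact assignment. Put every $u_K$ and $v_K$ in $X_1$ and every $w_x$ in~$X_2$. If $e$ is true, put $y_e$ in $X_1$ and $y'_e$ in~$X_2$. If $e$ is false, do the opposite.

Each $X_1\cap B_K$ induces a directed triangle and two isolated vertices, so it is balanced and has size~$5$. If $x$ is true, then $X_2\cap B_x=\{w_x,y'_{e_1},y'_{e_2},y'_{e_3}\}$, which induces no arc. If $x$ is false, then $X_2\cap B_x=\{w_x,y_{e_1},y_{e_2},y_{e_3}\}$, in which every indegree equals the corresponding outdegree. In both cases the set is balanced and has size~$4$. Every candidate lies in a block of its own district, so the assignment is successful by Lemma~\ref{l:graph}(2).

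$\impliedby$: Suppose that there is a successful assignment. It uses only $D_1$ and~$D_2$. By Lemma~\ref{l:graph}(1), every $u_K$ and $v_K$ is in $X_1$, every $w_x$ is in $X_2$, and all the sets $X_1\cap B_K$ and $X_2\cap B_x$ are balanced.

Let $\chi_e$ be $1$ if $y_e\in X_2$ and $0$ otherwise. Balance at $w_x$ says that $\chi_{e_1}+\chi_{e_2}=2\chi_{e_3}$, so these three values are equal. Make $x$ true if they are~$0$. Then $e$ is true if and only if $y_e\in X_1$. Balance at $u_K$ says that exactly one $y_e$ with $e\in O(K)$ lies in~$X_1$. Hence the truth assignment is exact.
\end{proof}

We can now state the full classification for pure scoring rules.

\begin{theorem}\label{t:main}
Let $\calr$ be a pure scoring rule and let $\ell\in\posnat\cup\{\infty\}$. The following statements hold for both $\crc{\calr}{\ell}$ and $\pcrc{\calr}{\ell}$.
\begin{enumerate}
\item The problem is \NP-complete if $\calr$ is nontrivial and $\ell\geq2$. Otherwise it is in~$\Pt$.
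\item For each fixed $k$, its restriction to $k$ districts is \NP-complete if $\calr$ is nontrivial, $\ell=\infty$, and $k\geq2$. Otherwise that restriction is in~$\Pt$.
\end{enumerate}
\end{theorem}
\begin{proof}
A nontrivial pure rule is eventually nonconstant, so Theorems~\ref{t:bounded} and~\ref{t:two} give the hard cases. Observation~\ref{o:flow} covers trivial rules and $\ell=1$. Proposition~\ref{p:dp} covers fixed $k$ with finite~$\ell$. If $k=1$, there is only one assignment to test.
\end{proof}

Theorem~\ref{t:bounded} holds for all scoring rules, whereas Theorem~\ref{t:two} has a hypothesis on the rule. Ladner's delayed diagonalization~\cite{Lad75} shows that a dichotomy for the unbounded problem needs some such restriction.

\begin{proposition}\label{p:ladner}
If $\Pt\neq\NP$, there is a scoring rule $\calr$ for which $\crc{\calr}{\infty}$ is neither in $\Pt$ nor \NP-complete.
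\end{proposition}
\begin{proof}
We define a nondecreasing function $\eta$. Let $\alpha^m=(1,0,\ldots,0)$ if $\eta(m)$ is even, and let $\alpha^m=(0,\ldots,0)$ otherwise. Write $\Lambda=\crc{\calr}{\infty}$ for the resulting language. Membership of a string $y$ in $\Lambda$ can be decided by exhaustive search from $\eta(1),\ldots,\eta(|y|)$.

Let $Q_0,Q_1,\ldots$ and $T_0,T_1,\ldots$ enumerate the clocked polynomial-time acceptors and transducers. A \emph{witness} for $2i$ is a string on which $Q_i$ disagrees with~$\Lambda$. A witness for $2i+1$ is a string $y$ such that exactly one of $y\in\mathrm{SAT}$ and $T_i(y)\in\Lambda$ holds. Set $\eta(1)=0$. To obtain $\eta(m+1)$, run an exhaustive search for a witness for $\eta(m)$ for $m$ steps, and abandon it if it needs a value of $\eta$ beyond $\eta(1),\ldots,\eta(m)$. Set $\eta(m+1)=\eta(m)+1$ if a witness is found, and $\eta(m+1)=\eta(m)$ otherwise. Then $\eta(m)$ is computable in time polynomial in $m$, so $\calr$ is a scoring rule.

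Suppose that $\eta$ is eventually equal to some~$c$. Then $c$ has no witness, since the search would eventually find one. If $c$ is even, then $Q_{c/2}$ decides $\Lambda$, which is \NP-complete by Theorem~\ref{t:two}. If $c$ is odd, then SAT reduces to $\Lambda$, and all vectors from some length $m_0$ on are constant. In that case $\Lambda\in\Pt$: if $n\geq m_0$ we can place everyone in $D_1$, and otherwise there are at most $k^{m_0}$ assignments to test. Both cases contradict $\Pt\neq\NP$. So $\eta$ is unbounded and every number has a witness, which proves the proposition.
\end{proof}

We return to symmetric Paretian rules. Here the number of districts needed for hardness depends on whether there are prices.

\begin{theorem}\label{t:three}
Let $\cale$ be symmetric Paretian.
\begin{enumerate}
\item For each fixed $k\geq3$, the problem $\crc{\cale}{\infty}$ is \NP-hard with exactly $k$ districts.
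\item For each fixed $k\geq2$, the problem $\pcrc{\cale}{\infty}$ is \NP-hard with exactly $k$ districts, even if all prices are $1$ or~$2$.
\end{enumerate}
\end{theorem}
\begin{proof}
A district whose only vote ranks a local candidate first admits only the empty set. So it suffices to treat $k=3$ in (1) and $k=2$ in~(2).

Given $\varphi$, create candidates $t_e$ and $f_e$ for each occurrence~$e$. Let $T_x=\{t_e\mid e\in O(x)\}$ and $T_K=\{t_e\mid e\in O(K)\}$, and define $F_x$ and $F_K$ in the same way. In both parts, $D_1$ is a cyclic district with $s=3$ and one block $T_x\cup F_x$ for each variable~$x$. If $O(x)=\{e_h\mid h\in\Z_3\}$, the order with index $h$ is
\[
t_{e_h}>t_{e_{h+1}}>t_{e_{h+2}}>f_{e_h}>f_{e_{h+1}}>f_{e_{h+2}} .
\]
Both $T_x$ and $F_x$ are cyclic, and each member of $T_x$ conflicts with each member of~$F_x$.

Given an exact assignment, we will always let $X_1$ consist of the sets $F_x$ for true $x$ and $T_x$ for false~$x$. This set is admissible by Lemma~\ref{l:cyclic}(2). It leaves one member of $T_K$ and two members of $F_K$ for each clause~$K$.

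\medskip
\noindent\textbf{Proof of (1).}
Let $A$ consist of these $6N$ candidates. Let $D_2$ and $D_3$ be cyclic districts with $s=1$ and arbitrary orders. The blocks of $D_2$ are all the sets $T_K$ and $F_K$, and the blocks of $D_3$ are the sets~$F_K$. Since $s=1$, singletons are cyclic and any two members of a block conflict.

$\implies$: Choose $X_1$ as above. For each $K$, send the remaining member of $T_K$ and one remaining member of $F_K$ to $D_2$, and send the other to~$D_3$. The assignment is successful by Lemma~\ref{l:cyclic}(2).

$\impliedby$: By Lemma~\ref{l:cyclic}(1), the districts receive at most $3N$, $2N$, and $N$ candidates. These bounds sum to $n$, so they are all attained. Thus $X_1$ meets each block of $D_1$ in exactly $T_x$ or exactly~$F_x$. Make $x$ true in the latter case. Then $e$ is true if and only if $t_e\notin X_1$. Each $T_K$ has exactly one member in $X_2$ and none in $X_3$, so the truth assignment is exact.

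\medskip
\noindent\textbf{Proof of (2).}
Add a candidate $g_K$ for each clause, so that $n=7N$. These candidates lie outside the blocks of~$D_1$. Let $D_2$ be a cyclic district with $s=2$ and two blocks for each clause~$K$:
\begin{itemize}
\item $F_K$, with an arbitrary order and its reverse, and
\item $\{g_K\}\cup T_K$, with the orders $g_K>T_K$ and $T_K>g_K$.
\end{itemize}
Every two-element subset of $F_K$ is cyclic, and so is $\{g_K,t\}$ for each $t\in T_K$. Any two members of $T_K$ conflict. Set $\pi(2,f_e)=2$ for every $e$, set all other prices to $1$, and let the budget be~$9N$. An assignment fits the budget if and only if it sends at most $2N$ of the candidates $f_e$ to~$D_2$.

$\implies$: Choose $X_1$ as above and let $X_2=A-X_1$. Then $X_2$ meets every block of $D_2$ in a cyclic set, so it is admissible. It contains exactly $2N$ of the candidates~$f_e$.

$\impliedby$: Consider a successful assignment within the budget. Make $x$ true if $X_1$ meets~$F_x$. At least $N$ of the $3N$ candidates $f_e$ lie in $X_1$, so at least $N$ occurrences are true. If $x$ is true, the conflicts in $D_1$ force $T_x\subseteq X_2$. The conflicts in $D_2$ then allow at most one true occurrence per clause. There are $N$ clauses, so each has exactly one.
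\end{proof}

With one district, the priced problem is in $\Pt$ for every polynomial-time computable rule, so the threshold in~(2) is optimal unless $\Pt=\NP$. The Pareto rule shows the same for~(1). It is also a natural rule under which, with two districts, prices turn an easy problem into an \NP-complete one.

\begin{proposition}\label{p:pareto}
Under the Pareto rule, unpriced unbounded recampaigning with two districts is in~$\Pt$.
\end{proposition}
\begin{proof}
Whether one candidate dominates another in a district does not depend on who else runs. So $X_i$ is admissible if and only if none of its members is dominated in $D_i$ by a member of $C_i$ or of~$X_i$. Represent the district of each additional candidate by a Boolean variable. Domination by a local candidate gives a clause with one literal, and domination by an additional candidate gives a clause with two. The result is an instance of 2-SAT.
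\end{proof}

Finally, our reductions show that the exponents in Proposition~\ref{p:dp} have the right order.

\begin{corollary}\label{c:eth}
Assume ETH. None of the problems proved hard in Theorems~\ref{t:bounded}, \ref{t:axiomatic}, \ref{t:two}, and~\ref{t:three} is solvable in time $2^{o(n)}|I|^{O(1)}$. Those proved hard in Theorems~\ref{t:bounded} and~\ref{t:axiomatic} are not solvable in time $2^{o(k)}|I|^{O(1)}$ either.
\end{corollary}
\begin{proof}
Each reduction runs in polynomial time and has $n=O(N)$, and the first two have $k=6N$. By Lemma~\ref{l:sat}, any such algorithm would solve 3-SAT in time $2^{o(\nu+\mu)}$.
\end{proof}

\section{Conclusion}

Among pure scoring rules, the shape of the scoring vectors plays no role in whether recampaigning is \NP-complete. All nontrivial rules become hard at the same winner bound and at the same number of districts. Outside that family, four basic axioms already imply hardness. Table~\ref{tab:summary} collects the results.

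\begin{table}[ht]
\centering
\caption{Complexity of recampaigning. The first row is due to~\cite{CJ26}, as are the special cases listed in the Introduction.}
\label{tab:summary}
\medskip
\small
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Rules & Bounded, $2\leq\ell<\infty$ & Unbounded\\
\midrule
Trivial scoring & $\Pt$ & $\Pt$\\
\addlinespace
Nontrivial pure scoring & \NP-complete & \NP-complete for each fixed $k\geq2$\\
\addlinespace
All scoring (unpriced) & \NP-complete if some $\alpha^m$ with $m\geq\ell$ is nonconstant, else $\Pt$ & Can be \NP-intermediate if $\Pt\neq\NP$\\
\addlinespace
Symmetric Paretian & \NP-hard & \NP-hard for each fixed $k\geq3$, and for $k=2$ with prices\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Modeling.}
Our reductions rely on several candidates winning together under a single-winner rule. It would be interesting to classify recampaigning under committee rules, which fill a prescribed number of seats. The destructive model proposed in~\cite{CJ26} also remains to be studied.

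\paragraph{Relationships.}
Theorem~\ref{t:bounded} leaves the priced problem open for nontrivial rules whose nonconstant vectors all have length less than~$\ell$. No pure rule is of this kind. Our exchange argument ignores costs, so prices may change the answer there.

\paragraph{Complexity.}
Unpriced unbounded recampaigning with two districts is hard under Borda and easy under the Pareto rule. Is there a natural axiom that separates the hard symmetric Paretian rules from the easy ones? Also, our votes are highly cyclic, and we do not know which of the hardness results survive under single-peaked preferences.

\end{document}
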